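\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\HH}{\mathcal H}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\ox}{\overline{x}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\pinf}{{+\infty}}
\newcommand{\zeroun}{\left]0,1\right[}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
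\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=\rm(\roman*),itemsep=0mm}
\numberwithin{equation}{section}

\begin{document}

\title{\sffamily Fixed Point Iterations with Arbitrary Affine Memory:\\
A Necessary and Sufficient Condition for Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Combettes and Glaudin proved a convergence theorem for iterations which
apply quasinonexpansive operators to affine combinations of past iterates.
When some weights are negative, their theorem rests on a summability
assumption on the unknown orbit. We determine exactly the arrays of weights
and the relaxation ranges for which weak convergence holds without such an
assumption. The weights may have any sign, vary arbitrarily, and reach
arbitrarily far into the past. The criterion becomes an explicit spectral
bound for arrays with fading memory, and an elementary test for mean value
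arrays. A sharp parameter range for inertial methods with unbounded memory
follows.
\end{abstract}

\section{Introduction}

Many methods for finding a common fixed point of operators
$(T_n)_{n\in\NN}$ on a real Hilbert space $\HH$ reuse earlier iterates.
They can be written as
\begin{equation}
\label{e:1}
(\forall n\in\NN)\quad x_{n+1}=\ox_n+\lambda_n(T_n\ox_n-\ox_n),
\quad\text{where}\quad\ox_n=\sum_{j=0}^n\mu_{n,j}x_j
\quad\text{and}\quad\sum_{j=0}^n\mu_{n,j}=1.
\end{equation}
Nonnegative weights give Mann's mean value method \cite{Mann53,Comb02},
and the choice $\ox_n=x_n+\eta_n(x_n-x_{n-1})$ gives the inertial methods
of \cite{Alva01,Botc15}.

Combettes and Glaudin \cite{Comb17} analyzed an inexact multi-layer version
of \eqref{e:1}. They assume that $\sup_n\sum_j|\mu_{n,j}|<\pinf$, that
$\lim_n\mu_{n,j}=0$ for every $j$, and that, for some sequence
$(\chi_n)_{n\in\NN}$ with $\inf_n\chi_n>0$, all nonnegative sequences
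$(\xi_n)_{n\in\NN}$ and $(\varepsilon_n)_{n\in\NN}$ obey the rule
\begin{equation}
\label{e:D}
\bigg[\sum_{n\in\NN}\chi_n\varepsilon_n<\pinf\;\text{ and }\;
(\forall n\in\NN)\;\;\xi_{n+1}\leq\sum_{j=0}^n\mu_{n,j}\xi_j+\varepsilon_n
\bigg]\;\Rightarrow\;(\xi_n)_{n\in\NN}\text{ converges}.
\end{equation}
Besides a condition on the errors, they also require that
\begin{equation}
\label{e:post}
\sum_{n\in\NN}\chi_n\sum_{j=0}^n\sum_{k=0}^n
\max\{0,-\mu_{n,j}\mu_{n,k}\}\|x_j-x_k\|^2<\pinf.
\end{equation}
If $T_n$ is $\phi_n$-averaged and $\lambda_n\leq(1-\varepsilon)/\phi_n$,
they conclude in \cite[Theorem~3.1(vii)]{Comb17} that
$x_{n+1}-\ox_n\to 0$, and that the orbit converges weakly provided the weak
sequential cluster points of $(\ox_n)_{n\in\NN}$ are solutions. Condition
\eqref{e:D} is implicit, and \eqref{e:post} bears on the very sequence
whose convergence is in question.

Conditions on the parameters alone are known for particular arrays. For
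one-step inertia, see \cite{Alva01,Atto20,Botc15,Cort25,Maul24} and
\cite[Corollary~3.3(d)]{Comb17}. For constant parameters and $\phi_n\equiv 1$,
the condition of \cite{Cort25,Maul24} reads
\begin{equation}
\label{e:known}
\lambda<\frac{(1-\eta)^2}{1-\eta+2\eta^2},
\end{equation}
and its tightness is examined numerically in \cite{Cort25}. Multi-step
inertia is treated under a summability condition on the orbit in
\cite{Dong19}, and for two special families of arrays in \cite{Dong21}.
For a fixed matrix, the exact stability region of uniform moving averages
is found in \cite{Eppe26}. To our knowledge, no characterization is
available for general arrays. We provide one, in the following setting. It
contains that of \cite[Problem~1.1]{Comb17} by
\cite[Remark~1.3(i)]{Comb17}.

\begin{problem}
\label{prob:1}
Let $m\geq 1$ be an integer. For every $n\in\NN$, let
$T_n=T_{1,n}\cdots T_{m,n}$ be a composition of operators from $\HH$ to
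$\HH$ in which $T_{i,n}$ is nonexpansive for $i<m$, and let
$\phi_n\in\left]0,1\right]$ be such that $\Id+(T_n-\Id)/\phi_n$ is
quasinonexpansive. Given that $S=\bigcap_{n\in\NN}\Fix T_n$ is nonempty,
construct an element of $S$.
\end{problem}

Throughout, $\mu=(\mu_{n,j})_{n\in\NN,0\leq j\leq n}$ is a real array whose
rows sum to $1$. Nothing else is assumed about it. We also fix a sequence
$\kappa=(\kappa_n)_{n\in\NN}$ such that
$0<\inf_n\kappa_n\leq\sup_n\kappa_n<\pinf$. It prescribes the range of the
relaxations; the range used in \cite[Theorem~3.1(vii)]{Comb17} is
$\kappa_n\equiv 1$.

\begin{algorithm}
\label{algo:1}
In Problem~\ref{prob:1}, take $x_0\in\HH$, $\varepsilon\in\zeroun$,
relaxations $\lambda_n\in\left]0,(1-\varepsilon)\kappa_n/\phi_n\right]$,
and errors $e_{i,n}\in\HH$ such that the numbers
$\vartheta_n=\lambda_n\sum_{i=1}^m\|e_{i,n}\|$ are summable. Iterate
\begin{equation}
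\begin{array}{l}
\text{for}\;n=0,1,\ldots\\
\left\lfloor
\begin{array}{l}
\ox_n=\sum_{j=0}^n\mu_{n,j}x_j\\[1mm]
x_{n+1}=\ox_n+\lambda_n\Big(T_{1,n}\big(T_{2,n}(\cdots
(T_{m,n}\ox_n+e_{m,n})\cdots)+e_{2,n}\big)+e_{1,n}-\ox_n\Big).
\end{array}
\right.
\end{array}
\end{equation}
\end{algorithm}

\begin{definition}
\label{d:1}
The array $\mu$ is \emph{$\kappa$-convergent} if, in every real Hilbert
space and for every instance of Problem~\ref{prob:1}, every orbit of
Algorithm~\ref{algo:1} has the following two properties:
$x_{n+1}-\ox_n\to 0$; and, if all weak sequential cluster points of
$(\ox_n)_{n\in\NN}$ lie in $S$, then $(x_n)_{n\in\NN}$ converges weakly to
a point in $S$.
\end{definition}

Our criterion involves the \emph{Green array} of $\mu$, which is defined by
\begin{equation}
\label{e:green}
(\forall k\in\NN)\quad g_{k,k}=1\quad\text{and}\quad
(\forall n>k)\quad g_{n,k}=\sum_{j=k+1}^n\mu_{n,j}\,g_{j-1,k}.
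\end{equation}
We call $\mu$ \emph{ergodic} if $\gamma_k=\lim_{n\to\pinf}g_{n,k}$ exists
in $\RR$ for every $k\in\NN$. Theorem~\ref{t:1} states that $\mu$ is
$\kappa$-convergent if and only if it is ergodic and, for every
$\theta\in\zeroun$, there is a sequence $(\beta_n)_{n\in\NN}$ with
$\inf_n\beta_n>0$ such that, for every finitely supported real sequence $t$,
\begin{equation}
\label{e:crit}
\sum_{n\in\NN}\beta_n\Big(\frac{1}{\theta\kappa_n}-\beta_n\Big)t_n^2
+2\sum_{k<n}\beta_n(g_{n,k}-\beta_k)t_nt_k\geq 0.
\end{equation}
This replaces \eqref{e:post} and the above assumptions on the array, and it
cannot be weakened. It also shows that the residuals of a
$\kappa$-convergent array are automatically square-summable.

\begin{remark}
Several ingredients have antecedents elsewhere.
\begin{enumerate}
\item
The form \eqref{e:crit} has the shape of the algebraic stability matrix of
a Runge--Kutta method \cite{Burr79,Crou79}, here with infinitely many
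stages and with unknown weights. Equivalences between stability and
quadratic certificates for stationary schemes with finite memory are due to
Dahlquist \cite{Dahl78} and Butcher \cite{Butc87}.
\item
Producing multipliers by duality on Gram matrices is the principle of
performance estimation \cite{Dror14}. The necessity of diagonal multipliers
against time-varying perturbations is a theme of robust control
\cite{Megr93,Sham94}. For stationary arrays, Corollary~\ref{c:2} amounts to
the circle criterion; see \cite{Less16} for such tools in optimization.
\item
For one-step inertia, the limits $\gamma_k$ are, up to indexing, the
weights $t_k$ of Attouch and Cabot \cite{Atto20}. For nonnegative arrays,
\eqref{e:green} is a nonstationary renewal equation; see \cite{Leps26} for
recent work on averaging recursions of this kind.
\end{enumerate}
\end{remark}

Section~\ref{sec:2} collects the tools. Section~\ref{sec:3} contains the
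characterization and two corollaries in which the multipliers $\beta_n$ are
eliminated. Concrete arrays are treated in Section~\ref{sec:4}.

\medskip\noindent
{\bfseries Notation.}
An operator $R$ is quasinonexpansive if $\|Ru-x\|\leq\|u-x\|$ for all
$u\in\HH$ and $x\in\Fix R$. The space of finitely supported real sequences
is $c_{00}$, and it carries the norm of $\ell^2=\ell^2(\NN)$. The Kronecker
symbol is $\delta_{n,k}$. A constant sequence $\kappa$ is identified with
its value.

\section{Preliminary results}
\label{sec:2}

Given any sequence $(x_n)_{n\in\NN}$, we write
$\ox_n=\sum_{j=0}^n\mu_{n,j}x_j$ and call $d_n=x_{n+1}-\ox_n$ its $n$th
\emph{correction}. The Green array recovers a sequence from its corrections.

\begin{lemma}
\label{l:green}
Every sequence $(x_n)_{n\in\NN}$ in a real vector space satisfies
\begin{equation}
\label{e:rep}
(\forall n\in\NN)\quad\ox_n=x_0+\sum_{k<n}g_{n,k}d_k\quad\text{and}\quad
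x_{n+1}=x_0+\sum_{k\leq n}g_{n,k}d_k.
\end{equation}
Moreover, every real lower triangular array with unit diagonal is the Green
array of some array whose rows sum to $1$.
\end{lemma}
\begin{proof}
Suppose that $x_j=x_0+\sum_{k<j}g_{j-1,k}d_k$ for every $j\leq n$.
Multiplying by $\mu_{n,j}$ and summing gives the first identity, and adding
$d_n$ gives the second. Thus \eqref{e:rep} follows by induction.
Conversely, given $(g_{n,k})$, the second identity is a triangular system
which expresses $d_0,\ldots,d_{n-1}$ linearly in terms of
$x_1-x_0,\ldots,x_n-x_0$. The first one then defines $\ox_n$ as an affine
combination of $x_0,\ldots,x_n$.
\end{proof}

\begin{lemma}
\label{l:step}
In Algorithm~\ref{algo:1}, let $n\in\NN$ and $x\in S$, and set
$p_n=\lambda_n(T_n\ox_n-\ox_n)$, $r_n=d_n-p_n$, and
$\sigma_n(x)=2\scal{x-\ox_n}{p_n}$. Then $\|r_n\|\leq\vartheta_n$,
\begin{equation}
\label{e:sigma}
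\sigma_n(x)\geq\frac{\|p_n\|^2}{\lambda_n\phi_n}
\geq\frac{\|p_n\|^2}{(1-\varepsilon)\kappa_n},\quad\text{and}\quad
\sigma_n(x)\geq\lambda_n\big(\|\ox_n-x\|^2-\|T_n\ox_n-x\|^2\big)\geq 0.
\end{equation}
\end{lemma}
\begin{proof}
The bound on $r_n$ results from the triangle inequality and the
nonexpansiveness of $T_{1,n},\ldots,T_{m-1,n}$, applied in turn. Expanding
$\|\ox_n-x+p_n/(\lambda_n\phi_n)\|^2\leq\|\ox_n-x\|^2$ gives the first
chain. The second holds because $T_n$ is quasinonexpansive and
$\|T_n\ox_n-x\|^2=\|\ox_n-x\|^2-\sigma_n(x)/\lambda_n+\|T_n\ox_n-\ox_n\|^2$.
\end{proof}

Whenever $\theta\in\zeroun$ has been fixed, we set $a_n=\theta\kappa_n$
and, for a point $z$ and a sequence $d=(d_n)_{n\in\NN}$ in a real Hilbert
space,
\begin{equation}
\label{e:q}
y_n(z,d)=z+\sum_{k<n}g_{n,k}d_k\quad\text{and}\quad
q_n(z,d)=2\scal{y_n(z,d)}{d_n}+\frac{\|d_n\|^2}{a_n}.
\end{equation}
The pair $(z,d)$ is \emph{feasible} if $q_n(z,d)\leq 0$ for every $n\in\NN$.
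We shall often use the fact that $q_n=0$ if $d_n=0$, and that
$q_n=-a_n\|y_n\|^2$ if $d_n=-a_ny_n$.

\begin{lemma}
\label{l:feas}
Let $\theta\in\zeroun$. A pair $(z,d)$ is feasible if and only if there are
linear nonexpansive operators $(R_n)_{n\in\NN}$ such that $d$ is the
sequence of corrections of the orbit
\begin{equation}
\label{e:lin}
x_0=z\quad\text{and}\quad(\forall n\in\NN)\quad
x_{n+1}=\ox_n+\theta\kappa_n(R_n\ox_n-\ox_n).
\end{equation}
Furthermore, there are constants $(C_n)_{n\in\NN}$ such that every feasible
pair satisfies $\|y_n(z,d)\|+\|d_n\|\leq C_n\|z\|$ for every $n\in\NN$.
\end{lemma}
\begin{proof}
Set $w_n=y_n+d_n/a_n$, so that $q_n=a_n(\|w_n\|^2-\|y_n\|^2)$. We have
$\|w_n\|\leq\|y_n\|$ if and only if $w_n=R_ny_n$ for some linear
nonexpansive $R_n$: take $R_n=\scal{\cdot}{y_n}w_n/\|y_n\|^2$ if
$y_n\neq 0$, and $R_n=0$ otherwise. Together with \eqref{e:rep}, this
proves the first claim. The second follows by induction from
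$\|d_n\|\leq 2a_n\|y_n\|$.
\end{proof}

The next lemma shows that late corrections must have a lasting effect if
the corrections are to tend to zero.

\begin{lemma}
\label{l:sparse}
Suppose that $\mu$ is ergodic and that $\varliminf\gamma_k\leq 0$. Let
$(a_n)_{n\in\NN}$ be a bounded sequence of strictly positive numbers. Then
there are a real sequence $(x_n)_{n\in\NN}$ with $x_0=1$ and an infinite
set $K\subset\NN$ such that $d_n=0$ for $n\notin K$, while
$d_n=-a_n\ox_n$ and $\min\{x_n,\ox_n\}\geq 1/4$ for $n\in K$.
\end{lemma}
\begin{proof}
Set $a=\sup_na_n$. We select the elements $k_0<k_1<\cdots$ of $K$ in such a
way that
\[
z_i=1+\sum_{l<i}\gamma_{k_l}d_{k_l}\geq\prod_{l<i}(1-2^{-l-2})\geq\frac12.
\]
Suppose that $(k_l)_{l<i}$ have been selected. If no further correction is
made, then $x_n\to z_i$ and $\ox_n\to z_i$ by \eqref{e:rep}. Hence there is
a later index $k_i$ such that $x_{k_i}$ and $\ox_{k_i}$ lie in
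$[z_i/2,2z_i]$ and $\gamma_{k_i}\leq 2^{-i-3}/a$. With
$d_{k_i}=-a_{k_i}\ox_{k_i}$, we get
$z_{i+1}=z_i-a_{k_i}\gamma_{k_i}\ox_{k_i}\geq(1-2^{-i-2})z_i$.
\end{proof}

A quadratic form $f(s)=\sum_{i,j}f_{i,j}s_is_j$ on $\RR^p$ extends to
$\HH^p$ by $f(u)=\sum_{i,j}f_{i,j}\scal{u_i}{u_j}$. Expanding in an
orthonormal basis shows that $f\geq 0$ on $\RR^p$ implies $f\geq 0$ on
$\HH^p$. The following version of the S-procedure is standard.

\begin{lemma}
\label{l:S}
Let $f,f_0,\ldots,f_N$ be quadratic forms on $\RR^p$. Suppose that
$f(u)\geq 0$ for every $u\in(\ell^2)^p$ such that $\max_nf_n(u)\leq 0$, and
that, for every $n$, there is $s\in\RR^p$ such that $f_n(s)<0$ and
$f_k(s)=0$ for $k\neq n$. Then there are nonnegative numbers
$\beta_0,\ldots,\beta_N$ such that $f+\sum_n\beta_nf_n\geq 0$.
\end{lemma}
\begin{proof}
The set of all vectors $(f(u),f_0(u),\ldots,f_N(u))$ is a linear image of
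the cone of positive semidefinite matrices, hence a convex cone, and it
misses the open negative orthant. By separation,
$\tau f+\sum_n\beta_nf_n\geq 0$ for some nonzero vector
$(\tau,\beta_0,\ldots,\beta_N)$ with nonnegative entries. If $\tau$ were
$0$, evaluation at the points $s$ would give $\beta_n=0$ for every $n$. We
may therefore divide by $\tau$.
\end{proof}

\begin{lemma}{\rm\cite[Lemma~5.31]{Livre1}}
\label{l:qf}
Let $(E_n)$, $(s_n)$, and $(\varepsilon_n)$ be nonnegative sequences such
that $\sum_n\varepsilon_n<\pinf$ and, for every $n\in\NN$,
$E_{n+1}\leq(1+\varepsilon_n)E_n-s_n+\varepsilon_n$. Then $(E_n)$ converges
and $\sum_ns_n<\pinf$.
\end{lemma}

\section{Characterization of the convergence of Algorithm~\ref{algo:1}}
\label{sec:3}

\begin{theorem}
\label{t:1}
The following are equivalent:
\begin{enumerate}[label=\rm(\alph*)]
\item
\label{t:a}
$\mu$ is $\kappa$-convergent.
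\item
\label{t:b}
$\mu$ is ergodic and, for every $\theta\in\zeroun$, every orbit of
\eqref{e:lin} generated by linear nonexpansive operators on $\ell^2$
satisfies $x_{n+1}-\ox_n\to 0$.
\item
\label{t:c}
$\mu$ is ergodic and, for every $\theta\in\zeroun$, there is a sequence
$(\beta_n)_{n\in\NN}$ with $\inf_n\beta_n>0$ such that \eqref{e:crit} holds
for every $t\in c_{00}$.
\end{enumerate}
In that case $\sup_{k\leq n}|g_{n,k}|<\pinf$, $\varliminf\gamma_k>0$, and
every orbit of Algorithm~\ref{algo:1} has the following properties:
\begin{enumerate}
\item
\label{t:i}
$(x_n)_{n\in\NN}$ and $(\ox_n)_{n\in\NN}$ are bounded.
\item
\label{t:ii}
$\sum_n(\lambda_n/\phi_n)\|T_n\ox_n-\ox_n\|^2<\pinf$ and
$\sum_n\|x_{n+1}-\ox_n\|^2<\pinf$.
\item
\label{t:iii}
For every $x\in S$,
$\sum_n\lambda_n(\|\ox_n-x\|^2-\|T_n\ox_n-x\|^2)\leq\sum_n\sigma_n(x)<\pinf$.
\item
\label{t:iv}
For all $x$ and $x'$ in $S$, $(\scal{x_n}{x-x'})_{n\in\NN}$ converges.
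\item
\label{t:v}
If all weak sequential cluster points of $(\ox_n)_{n\in\NN}$ lie in $S$,
then $(x_n)_{n\in\NN}$ converges weakly to a point in $S$.
\item
\label{t:vi}
If $S$ has nonempty interior, then $(x_n)_{n\in\NN}$ converges strongly.
\end{enumerate}
\end{theorem}
\begin{proof}
For $z\in\RR$ and $t\in c_{00}$, the number $z^2+\sum_n\beta_nq_n(z,t)$ is
the sum of $(z+\sum_n\beta_nt_n)^2$ and the left-hand side of
\eqref{e:crit}. Hence \eqref{e:crit} holds on $c_{00}$ if and only if
\begin{equation}
\label{e:cert}
(\forall z\in\RR)(\forall t\in c_{00})\quad
z^2+\sum_{n\in\NN}\beta_nq_n(z,t)\geq 0.
\end{equation}

\ref{t:a}$\Rightarrow$\ref{t:b}:
Fix $k\in\NN$. Take $\HH=\RR$, $m=1$, $T_n=\Id$, $\phi_n=1$,
$\lambda_n=\kappa_n/2$, $x_0=0$, and $e_{1,n}=\delta_{n,k}/\lambda_k$. Then
$x_{n+1}=g_{n,k}$ for $n\geq k$. Since $S=\RR$, this sequence converges,
and $\mu$ is ergodic. Next, \eqref{e:lin} is the error-free instance of
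Algorithm~\ref{algo:1} with $m=1$, $T_n=R_n$, $\phi_n=1$, and
$\varepsilon=1-\theta$; here $0\in S$.

\ref{t:b}$\Rightarrow$\ref{t:c}:
Fix $\theta\in\zeroun$. By Lemma~\ref{l:feas},
\begin{equation}
\label{e:null}
d_n\to 0\quad\text{for every feasible pair $(z,d)$ in $\ell^2$}.
\end{equation}
If $\varliminf\gamma_k\leq 0$, Lemma~\ref{l:sparse} supplies a real
feasible pair with $|d_n|\geq a_n/4$ infinitely often, contrary to
\eqref{e:null}. Thus there are $N_0\in\NN$ and $\rho\in\left]0,1\right]$
such that $\gamma_n\geq\rho$ for $n\geq N_0$.

We claim that there is a constant $C'$ such that every feasible pair in
$\ell^2$ satisfies
\begin{equation}
\label{e:unif}
\sup_{n\in\NN}\|y_n(z,d)\|\leq C'\|z\|.
\end{equation}
If not, by homogeneity there are, for every $i\in\NN$, a feasible pair
$(z^i,d^i)$ and an index $n_i$ such that $\|z^i\|=1$ and
$\|y_{n_i}(z^i,d^i)\|\geq 4^i$. The bounds of Lemma~\ref{l:feas} force
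$n_i\to\pinf$. Replace $d^i_{n_i}$ by $-a_{n_i}y_{n_i}(z^i,d^i)$ and all
later terms of $d^i$ by $0$. The pair remains feasible. By the same bounds,
\[
z=(2^{-i}z^i)_{i\in\NN}\quad\text{and}\quad d_n=(2^{-i}d^i_n)_{i\in\NN}
\]
belong to the Hilbert sum of countably many copies of $\ell^2$, which is
isometric to $\ell^2$. We have $q_n(z,d)=\sum_i4^{-i}q_n(z^i,d^i)\leq 0$
for every $n$, whereas $\|d_{n_i}\|\geq 2^ia_{n_i}$. This contradicts
\eqref{e:null} and proves \eqref{e:unif}.

If $d$ is finitely supported, then $y_n(z,d)\to z+\sum_k\gamma_kd_k$.
Hence \eqref{e:unif} and Lemma~\ref{l:feas} yield $C>0$ such that all
finitely supported feasible pairs in $\ell^2$ satisfy
\[
F(z,d):=\Big\|z+\sum_{k\in\NN}\gamma_kd_k\Big\|^2+\sum_{k<N_0}\|d_k\|^2
\leq C\|z\|^2.
\]
Fix $N\in\NN$ and consider sequences supported in $\{0,\ldots,N\}$. For
$n\leq N$, at the point $s^n=(1,(-a_n\delta_{n,k})_k)$, we have $q_n=-a_n$
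and $q_k=0$ for $k\neq n$. We may thus apply Lemma~\ref{l:S} to
$f=z^2-F/C$ and $f_n=q_n$. It gives nonnegative numbers
$(\beta^N_n)_{n\leq N}$ such that, for every $z\in\RR$ and every $t$
supported in $\{0,\ldots,N\}$,
\[
z^2+\sum_{n=0}^N\beta_n^Nq_n(z,t)\geq F(z,t)/C\geq 0.
\]
Evaluating at $s^n$, and then at $(0,(\delta_{n,k})_k)$, where
$F\geq\rho^2$, we obtain
\[
\rho^2a_n/C\leq\beta_n^N\leq 1/a_n.
\]
These bounds do not depend on $N$. Along a diagonal subsequence,
$\beta_n^N$ therefore converges to some $\beta_n$ for every $n$. The limit
satisfies $\inf_n\beta_n>0$ and \eqref{e:cert}.

\ref{t:c}$\Rightarrow$\ref{t:i}--\ref{t:vi}:
Consider an orbit of Algorithm~\ref{algo:1}, with corrections $d$. Choose
$\theta\in\zeroun$ such that $\delta=1-(1-\varepsilon)/\theta^2>0$, take
$(\beta_n)_{n\in\NN}$ from \ref{t:c}, and set $\nu=\inf_n\beta_na_n>0$. The
diagonal entries in \eqref{e:crit} are nonnegative, so $\beta_n\leq 1/a_n$.
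The $2\times 2$ principal minors of \eqref{e:cert} with $z=0$ give
$\beta_n^2g_{n,k}^2\leq\beta_n\beta_k/(a_na_k)$ for $k<n$, whence
$g_{n,k}^2\leq 1/(\nu a_k^2)$. The Green array is thus bounded.

Let $x\in S$. By \eqref{e:rep}, $y_n(x_0-x,d)=\ox_n-x$. Define
\[
(\forall n\in\NN)\quad E_n=\|x_0-x\|^2+\sum_{k<n}\beta_kq_k(x_0-x,d).
\]
Inequality \eqref{e:cert} extends to vectors in $\HH$. Applied to $x_0-x$
and to the modified sequence
$(d_0,\ldots,d_{n-1},-a_n(\ox_n-x),0,0,\ldots)$, it gives
\begin{equation}
\label{e:coer}
E_n\geq\beta_na_n\|\ox_n-x\|^2\geq\nu\|\ox_n-x\|^2.
\end{equation}
On the other hand,
$\|d_n\|^2\leq\|p_n\|^2/\theta+\|r_n\|^2/(1-\theta)$. So, by
Lemma~\ref{l:step} and \eqref{e:coer},
\begin{align}
\label{e:qn}
q_n(x_0-x,d)&=-\sigma_n(x)+2\scal{\ox_n-x}{r_n}+\|d_n\|^2/a_n\\
&\leq-\delta\sigma_n(x)+\vartheta_n\Big(1+\frac{E_n}{\nu}\Big)
+\frac{\vartheta_n^2}{(1-\theta)a_n}.\nonumber
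\end{align}
Since $(\beta_n)$, $(1/a_n)$, and $(\vartheta_n)$ are bounded, there is a
constant $c>0$ such that
\[
(\forall n\in\NN)\quad
E_{n+1}\leq(1+c\vartheta_n)E_n-\delta\beta_n\sigma_n(x)+c\vartheta_n.
\]
By Lemma~\ref{l:qf}, $(E_n)_{n\in\NN}$ is bounded and
$\sum_n\sigma_n(x)<\pinf$.

\ref{t:i}--\ref{t:iii}:
These now follow from \eqref{e:coer}, \eqref{e:sigma}, and
$\|d_n\|\leq\|p_n\|+\vartheta_n$.

\ref{t:iv}:
We have $2\scal{p_n}{x-x'}=\sigma_n(x)-\sigma_n(x')$. Hence
$\sum_n|\scal{d_n}{x-x'}|<\pinf$. Since the Green array is bounded and has
convergent columns, dominated convergence applies to
\[
\scal{x_{n+1}}{x-x'}=\scal{x_0}{x-x'}+\sum_{k\leq n}g_{n,k}\scal{d_k}{x-x'}.
\]

\ref{t:v}:
By \ref{t:ii}, any two weak sequential cluster points $x$ and $x'$ of
$(x_n)_{n\in\NN}$ lie in $S$. By \ref{t:iv},
$\scal{x}{x-x'}=\scal{x'}{x-x'}$, so that $x=x'$. We conclude with \ref{t:i}.

\ref{t:vi}:
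Suppose that $S$ contains the closed ball with center $x$ and radius
$\tau>0$. Minimizing $\sigma_n$ over this ball gives
$2\tau\|p_n\|\leq\sigma_n(x)$. Therefore $\sum_n\|d_n\|<\pinf$, and
dominated convergence applies in \eqref{e:rep}.

Finally, \ref{t:ii} and \ref{t:v} establish
\ref{t:c}$\Rightarrow$\ref{t:a}.
\end{proof}

\begin{remark}
\label{r:scope}
Let us compare Theorem~\ref{t:1} with \cite[Theorem~3.1]{Comb17}.
\begin{enumerate}
\item
The residuals in items (v) and (ix) of that theorem are shown there to tend
to $0$. Here they are summable. For (v), this follows from \ref{t:ii}. For
(ix), it follows from \ref{t:iii}, as the layerwise residual is at most
$\|\ox_n-x\|^2-\|T_n\ox_n-x\|^2$ by the proof of
\cite[Theorem~3.1(iii)]{Comb17}.
\item
The argument in \cite{Comb17} passes through the convergence of
$(\|x_n-x\|)_{n\in\NN}$. This property holds in the two corollaries below,
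but it can fail for a $\kappa$-convergent array (Example~\ref{ex:osc}).
\item
Theorem~\ref{t:1} concerns guarantees valid for all sequences of operators.
We do not claim necessity for narrower classes, such as $T_n\equiv T$ or
proximal gradient operators. For instance, one-step inertia with
$\eta_n\to 1$ has an unbounded Green array and is never
$\kappa$-convergent. The conditional result of \cite{Comb17} remains useful
in that case, when \eqref{e:post} can be verified by other means.
\end{enumerate}
\end{remark}

We first specialize the theorem to mean value methods. Property
\eqref{e:D} with $\chi_n\equiv 1$ was introduced in \cite{Comb02} as a
sufficient condition for convergence. It turns out to be necessary, and it
admits an explicit description.

\begin{corollary}
\label{c:1}
Suppose that all entries of $\mu$ are nonnegative. Then the following are
equivalent:
\begin{enumerate}[label=\rm(\alph*)]
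\item
\label{c:a}
$\mu$ is $1$-convergent.
\item
\label{c:b}
$\mu$ is $\kappa$-convergent for some $\kappa$.
\item
\label{c:c}
$\mu$ is ergodic and $\varliminf\gamma_k>0$.
\item
\label{c:d}
\eqref{e:D} holds with $\chi_n\equiv 1$.
\item
\label{c:e}
\eqref{e:D} holds for some $(\chi_n)_{n\in\NN}$ with $\inf_n\chi_n>0$.
\end{enumerate}
If $\inf_n\mu_{n,n}>0$, they are also equivalent to
\begin{equation}
\label{e:cut}
\sup_{k\in\NN}\;\sum_{n>k}\;\sum_{j\leq k}\mu_{n,j}<\pinf.
\end{equation}
Moreover, if $\mu$ is $\kappa$-convergent, then along every orbit of
Algorithm~\ref{algo:1} the sequence $(\|x_n-x\|)_{n\in\NN}$ converges for
every $x\in S$, and $\sum_n\sum_{j,k}\mu_{n,j}\mu_{n,k}\|x_j-x_k\|^2<\pinf$.
\end{corollary}
\begin{proof}
By induction, $0\leq g_{n,k}\leq 1$. The implications
\ref{c:a}$\Rightarrow$\ref{c:b} and \ref{c:d}$\Rightarrow$\ref{c:e} are
trivial, and \ref{c:b}$\Rightarrow$\ref{c:c} is part of Theorem~\ref{t:1}.

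\ref{c:c}$\Rightarrow$\ref{c:d}:
Take nonnegative sequences such that $\sum_n\varepsilon_n<\pinf$ and
$\xi_{n+1}=\sum_j\mu_{n,j}\xi_j+\varepsilon_n-s_n$. By \eqref{e:rep},
$0\leq\xi_{n+1}=\xi_0+\sum_{k\leq n}g_{n,k}(\varepsilon_k-s_k)$. Fatou's
lemma gives $\sum_k\gamma_ks_k\leq\xi_0+\sum_k\varepsilon_k$. Using
\ref{c:c} and then dominated convergence, we obtain
\begin{equation}
\label{e:slack}
\sum_{n\in\NN}s_n<\pinf\quad\text{and}\quad
(\xi_n)_{n\in\NN}\text{ converges}.
\end{equation}

\ref{c:c}$\Rightarrow$\ref{c:a}:
An orbit of \eqref{e:lin} with $\kappa=1$ satisfies
\[
\|x_{n+1}\|^2\leq\|\ox_n\|^2-(1/\theta-1)\|d_n\|^2
\leq\sum_{j=0}^n\mu_{n,j}\|x_j\|^2-(1/\theta-1)\|d_n\|^2.
\]
By \eqref{e:slack}, $d_n\to 0$. Hence Theorem~\ref{t:1}\ref{t:b} holds.

\ref{c:e}$\Rightarrow$\ref{c:c}:
Fix $k$ and set
\begin{equation}
\label{e:col}
\xi_n=0\;\text{ if }n\leq k,\quad\text{and}\quad
\xi_n=g_{n-1,k}\;\text{ if }n>k.
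\end{equation}
Then \eqref{e:D} with $\varepsilon_n=\delta_{n,k}$ shows that $\gamma_k$
exists. If $\varliminf\gamma_k\leq 0$, Lemma~\ref{l:sparse} with
$a_n\equiv 1$ produces a nonnegative sequence such that $x_{n+1}\leq\ox_n$
for every $n$, while $x_n\geq 1/4$ and $x_{n+1}=0$ for $n\in K$. This
violates \eqref{e:D}.

\ref{c:c}$\Rightarrow$\eqref{e:cut}:
For $n>k$, set $f_{n,k}=\sum_{j\leq k}\mu_{n,j}\in[0,1]$. The sequence which
equals $0$ up to index $k$ and $1$ afterwards has corrections $d_n=0$ for
$n<k$, $d_k=1$, and $d_n=f_{n,k}$ for $n>k$. So \eqref{e:rep} and Fatou's
lemma give $\sum_{n>k}\gamma_nf_{n,k}\leq 1$. If $\gamma_n\geq\rho>0$ for
$n\geq N_0$, then $\sum_{n>k}f_{n,k}\leq N_0+1/\rho$.

\eqref{e:cut}$\Rightarrow$\ref{c:c} when $c=\inf_n\mu_{n,n}>0$:
We have $f_{n,k}\leq 1-c$, hence $1-f_{n,k}\geq\exp(-f_{n,k}/c)$. Induction
in \eqref{e:green} gives $g_{n,k}\geq\prod_{l=k+1}^n(1-f_{l,k})$. Therefore
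$\rho=\inf_{k\leq n}g_{n,k}>0$, and it remains to show that the sequence
\eqref{e:col} converges. Let $\delta>0$, set
$u_n=\xi_n-\varliminf_l\xi_l+\delta\geq-1$, and choose $N>k$ such that
$u_n\geq 0$ for $n>N$. Note that $u_{n+1}=\sum_j\mu_{n,j}u_j$ for $n>k$.
Let $M>N$, and consider the sequence which equals $0$ before index $M$ and
coincides with $(u_n)$ from $M$ on. Its corrections vanish before $M-1$,
and
\[
d_{M-1}=u_M,\qquad(\forall n\geq M)\quad
d_n=\sum_{j<M}\mu_{n,j}u_j\geq-f_{n,N}.
\]
By \eqref{e:rep}, $u_{n+1}\geq\rho u_M-\sum_{l\geq M}f_{l,N}$ for
$n\geq M$. Taking the lower limit in $n$ and then the upper limit in $M$
gives $\delta\geq\rho(\varlimsup\xi_n-\varliminf\xi_n)$. Now let
$\delta\downarrow 0$.

For the last assertion, Lemma~\ref{l:step} gives
$\|x_{n+1}-x\|^2\leq\|\ox_n-x\|^2+\varepsilon_n$, where
$\varepsilon_n=2\vartheta_n\|\ox_n-x\|+\|d_n\|^2$ is summable by
Theorem~\ref{t:1}. Insert the identity
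\[
\|\ox_n-x\|^2=\sum_j\mu_{n,j}\|x_j-x\|^2
-\frac12\sum_{j,k}\mu_{n,j}\mu_{n,k}\|x_j-x_k\|^2
\]
and apply \eqref{e:slack}.
\end{proof}

We return to weights of arbitrary sign. When the columns of the Green array
converge at a summable rate, the criterion reduces to a single number, the
top of the essential spectrum of an explicit symmetric matrix.

\begin{corollary}
\label{c:2}
Suppose that $\mu$ is ergodic and that $\varliminf\gamma_k>0$, as is
necessary for $\kappa$-convergence. Set $h_{n,k}=\gamma_k-g_{n,k}$, and
suppose that $|h_{n,k}|\leq\omega_{n-k}$ for all $k\leq n$, where
$\sum_{i\in\NN}\omega_i<\pinf$. For $t\in c_{00}$, set
$W(t)=\sum_n\gamma_n^2t_n^2+2\sum_{k<n}\gamma_nh_{n,k}t_nt_k$, and define
\begin{equation}
\label{e:rho}
\varrho=\lim_{N\to\pinf}\;\sup\bigg\{
\frac{W(t)}{\sum_n\gamma_nt_n^2/\kappa_n}\;\bigg|\;
t\in c_{00}\smallsetminus\{0\},\;\;t_n=0\text{ for }n<N\bigg\}.
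\end{equation}
Then $\mu$ is $\kappa$-convergent if and only if $\varrho\leq 1$. More
precisely:
\begin{enumerate}
\item
\label{c:2i}
If $\varrho\leq 1$, then $\mu$ is $\kappa$-convergent and, along every
orbit of Algorithm~\ref{algo:1}, $(\|x_n-x\|)_{n\in\NN}$ converges for
every $x\in S$. In particular, $x_n\to x$ if $x\in S$ is a strong cluster
point of $(\ox_n)_{n\in\NN}$.
\item
\label{c:2ii}
If $\varrho>1$, there are $\theta\in\zeroun$ and rotations
$(R_n)_{n\in\NN}$ of the Euclidean plane for which \eqref{e:lin} has an
unbounded orbit.
\end{enumerate}
\end{corollary}
\begin{proof}
Since $|\gamma_k-1|\leq\omega_0$, both $(\gamma_k)$ and $(g_{n,k})$ are
bounded. By Young's convolution inequality, $|W(t)|$ is at most a constant
times $\|t\|^2$. The suprema in \eqref{e:rho} are therefore finite and
nonincreasing for large $N$, and $\varrho\in\RR$. Given $\theta\in\zeroun$,
set $Q(t)=\sum_n\gamma_nt_n^2/a_n-W(t)$. Given a pair $(z,d)$, set
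$z_n=z+\sum_{k<n}\gamma_kd_k$. Then $y_n=z_n-\sum_{k<n}h_{n,k}d_k$, and
hence
\begin{equation}
\label{e:id}
\gamma_nq_n(z,d)=\|z_{n+1}\|^2-\|z_n\|^2
+\gamma_n\Big(\frac{1}{a_n}-\gamma_n\Big)\|d_n\|^2
-2\gamma_n\sum_{k<n}h_{n,k}\scal{d_k}{d_n}.
\end{equation}

\ref{c:2i}:
Let $\theta\in\zeroun$. Since $\varrho<1/\theta$, there are $N\in\NN$ and
$c>0$ such that $\inf_{n\geq N}\gamma_n>0$ and $Q(t')\geq c\|t'\|^2$ for
every $t'\in c_{00}$ which vanishes before $N$. Let $z\in\RR$ and
$t\in c_{00}$, and obtain $t'$ from $t$ by replacing $t_0,\ldots,t_{N-1}$
by $0$. Summing \eqref{e:id}, we find
\[
\sum_{n\geq N}\gamma_nq_n(z,t)\geq-z_N^2+c\|t'\|^2
-2\sum_{k<N\leq n}\gamma_nh_{n,k}t_kt_n.
\]
The columns of $(h_{n,k})$ are square-summable. Thus, with
$\beta_l=\gamma_l$ for $l\geq N$, the Cauchy--Schwarz inequality shows that
the following holds for $n=N$:
\begin{equation}
\label{e:back}
(\exists\,D_n>0)(\forall z\in\RR)(\forall t\in c_{00})\quad
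\sum_{l\geq n}\beta_lq_l(z,t)\geq-D_n\Big(z^2+\sum_{k<n}t_k^2\Big).
\end{equation}
Now $q_n\geq t_n^2/(2a_n)-2a_ny_n^2$, and $y_n$ is a linear function of
$(z,t_0,\ldots,t_{n-1})$. So, for $n<N$, \eqref{e:back} passes from $n+1$
to $n$ upon setting $\beta_n=2a_nD_{n+1}$. At $n=0$, we see that
$(\beta_n/D_0)_{n\in\NN}$ satisfies \eqref{e:cert}. By Theorem~\ref{t:1},
$\mu$ is $\kappa$-convergent.

Next, take an orbit of Algorithm~\ref{algo:1}, $x\in S$, and $z=x_0-x$. By
Theorem~\ref{t:1} and the equality in \eqref{e:qn},
$\sum_n|q_n(z,d)|<\pinf$. In addition, $(\|d_n\|)_{n\in\NN}$ is
square-summable, and so is $(\sum_{k<n}\omega_{n-k}\|d_k\|)_{n\in\NN}$ by
Young's inequality. Consequently $\ox_n-x-z_n\to 0$ and, by \eqref{e:id},
$(\|z_n\|)_{n\in\NN}$ converges. As $x_{n+1}-\ox_n\to 0$, the claims follow.

\ref{c:2ii}:
Fix $\theta\in\left]1/\varrho,1\right[$. There is $c>0$ such that, for
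every $N$, some nonzero $t\in c_{00}$ which vanishes before $N$ satisfies
$Q(t)\leq-2c\|t\|^2$. We first localize $t$. By dominated convergence, we
can fix an integer $L\geq 1$ such that
$2\sup_n|\gamma_n|\sum_i\min\{i,L\}\omega_i\leq cL$. For $j\in\mathbb Z$,
let $t^j$ agree with $t$ on $\{j,\ldots,j+L-1\}$ and vanish elsewhere. Then
$\sum_j\|t^j\|^2=L\|t\|^2$ and
\[
\sum_jQ(t^j)=LQ(t)+2\sum_{k<n}\min\{n-k,L\}\gamma_nh_{n,k}t_nt_k
\leq-c\sum_j\|t^j\|^2.
\]
Normalizing a suitable $t^j$, we find, for every $N$, an interval
$I\subset\{N,N+1,\ldots\}$ with at most $L$ elements and a sequence $t$
supported in $I$ such that
\begin{equation}
\label{e:block}
\|t\|=1\quad\text{and}\quad Q(t)\leq-c.
\end{equation}

Identify the plane with $\CC$, take $x_0=1$, and let $s\in\zeroun$ be a
number to be fixed below. We build the orbit block by block, with $R_n=\Id$
outside the blocks. Suppose that finitely many blocks have been placed, and
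that their corrections satisfy $Z=1+\sum_k\gamma_kd_k\neq 0$. Choose $N$
beyond these blocks such that $|1+\sum_kg_{n,k}d_k-Z|\leq s^3|Z|$ for
$n\geq N$. Take $I$ and $t$ as in \eqref{e:block} and, for $n\in I$, let
$R_n$ be multiplication by $\exp(\ii st_n/a_n)$. For $n\in I$,
\[
d_n=\Big(\ii st_n-\frac{s^2t_n^2}{2a_n}+O(s^3)\Big)\ox_n
\quad\text{and}\quad
\frac{\ox_n}{Z}=1+\sum_{k\in I,\,k<n}g_{n,k}\frac{d_k}{Z}+O(s^3).
\]
Here and below, the implied constants depend only on $L$,
$\sup|g_{n,k}|$, and $\inf_na_n$. Induction over the at most $L$ elements
of $I$ gives $\ox_n/Z=1+\ii s\sum_{k<n}g_{n,k}t_k+O(s^2)$, and then
\[
\frac{d_n}{Z}=\ii st_n-s^2\Big(\frac{t_n^2}{2a_n}
+t_n\sum_{k<n}g_{n,k}t_k\Big)+O(s^3).
\]
Therefore $Z'=Z+\sum_{n\in I}\gamma_nd_n$ satisfies
\begin{align*}
|Z'/Z|^2&=1+s^2\Big(\sum_n\gamma_nt_n\Big)^2
-s^2\sum_n\gamma_n\Big(\frac{t_n^2}{a_n}
+2t_n\sum_{k<n}g_{n,k}t_k\Big)+O(s^3)\\
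&=1-s^2Q(t)+O(s^3).
\end{align*}
Fix $s$, once for all blocks, so small that this is at least $1+cs^2/2$
and that $|x_{n+1}|\geq|Z|/2$ for $n\in I$. Then $|Z|$ grows geometrically
from block to block, and the orbit is unbounded. By
Theorem~\ref{t:1}\ref{t:i}, $\mu$ is not $\kappa$-convergent.
\end{proof}

\section{Examples and applications}
\label{sec:4}

Our first application concerns inertial methods which extrapolate along any
number of past steps. The coefficients need not be monotone or slowly
varying.

\begin{proposition}
\label{p:in}
Let $(b_i)_{i\geq 1}$ be nonnegative numbers such that $b=\sum_ib_i<1$ and
$M=\sum_iib_i<\pinf$, and set
\begin{equation}
\label{e:kstar}
\kappa^*=\frac{(1-b)^2}{(1-b)(1-2b)+2M}.
\end{equation}
Let $\mu$ be defined by
\begin{equation}
\label{e:multi}
(\forall n\in\NN)\quad\ox_n=x_n+\sum_{i=1}^n\eta_{n,i}(x_{n+1-i}-x_{n-i}),
\quad\text{where}\quad 0\leq\eta_{n,i}\leq b_i.
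\end{equation}
Then $\mu$ is $\kappa^*$-convergent, and the conclusions of
Corollary~\ref{c:2}\ref{c:2i} hold. If $\eta_{n,i}\equiv b_i$, then $\mu$
is not $\kappa$-convergent for any constant $\kappa>\kappa^*$.
\end{proposition}
\begin{proof}
Set $P=1/(1-b)$ and $c=MP-b\geq 0$, so that $1/\kappa^*=P(1+2c)$. Let $A$
be the strictly lower triangular matrix with entries $A_{n,k}=\eta_{n,n-k}$,
and let $(\zeta_{l,k})$ be the entries of $\sum_{j\in\NN}A^j$. The
increments $v_n=x_{n+1}-x_n$ satisfy $v=Av+d$. Hence
$g_{n,k}=\sum_{l=k}^n\zeta_{l,k}$. Moreover,
$0\leq\zeta_{l,k}\leq\overline{\zeta}_{l-k}$, where
$\sum_i\overline{\zeta}_iw^i=1/(1-\sum_ib_iw^i)$; thus
$\sum_i\overline{\zeta}_i=P$ and $\sum_ii\overline{\zeta}_i=MP^2$. It
follows that $\mu$ is ergodic and that
\[
1\leq\gamma_k\leq P,\qquad
0\leq h_{n,k}\leq\omega_{n-k}:=\sum_{i>n-k}\overline{\zeta}_i,\qquad
\sum_{i\geq 1}\omega_i=MP^2-(P-1)=Pc.
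\]
So Corollary~\ref{c:2} applies. Set
$H_k=\sum_{n>k}h_{n,k}=\sum_{l>k}(l-k-1)\zeta_{l,k}$. For $l>k$, we have
$\zeta_{l,k}=\sum_{i=1}^{l-k}\zeta_{l,k+i}\,\eta_{k+i,i}$. Summation over
$l$ yields
\[
\gamma_k=1+\sum_{i\geq 1}\eta_{k+i,i}\gamma_{k+i}\quad\text{and}\quad
H_k=\sum_{i\geq 1}\eta_{k+i,i}(H_{k+i}+i\gamma_{k+i}-1)
\leq c+\sum_{i\geq 1}\eta_{k+i,i}H_{k+i}.
\]
The finite number $D=\sup_k\max\{0,H_k-c\gamma_k\}$ therefore satisfies
$D\leq bD$. Hence $H_k\leq c\gamma_k$ for every $k$. Using
$2t_nt_k\leq t_n^2+t_k^2$, we obtain
\[
W(t)\leq\sum_n\gamma_n\Big(\gamma_n+\sum_{k<n}h_{n,k}\Big)t_n^2
+P\sum_kH_kt_k^2\leq P(1+2c)\sum_n\gamma_nt_n^2.
\]
For constant $\kappa$, this gives $\varrho\leq\kappa/\kappa^*$. If
$\eta_{n,i}\equiv b_i$, then $\gamma_k\equiv P$ and $h_{n,k}=\omega_{n-k}$,
and indicator sequences of long intervals show that
$\varrho=\kappa/\kappa^*$.
\end{proof}

\begin{example}
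Let $T\colon\HH\to\HH$ be quasinonexpansive, with $\Fix T\neq\varnothing$
and $\Id-T$ demiclosed at $0$. Define $\ox_n$ by \eqref{e:multi} and iterate
$x_{n+1}=\ox_n+\lambda_n(T\ox_n+e_n-\ox_n)$, where
$0<\inf_n\lambda_n\leq\sup_n\lambda_n<\kappa^*$ and $\sum_n\|e_n\|<\pinf$.
By Proposition~\ref{p:in} and Theorem~\ref{t:1}\ref{t:ii},
$T\ox_n-\ox_n\to 0$. By demiclosedness and Theorem~\ref{t:1}\ref{t:v},
$(x_n)_{n\in\NN}$ converges weakly to a fixed point of $T$. In contrast
with \cite{Comb17,Dong19}, nothing is assumed about the orbit. When
$b_i=0$ for $i\geq 2$, \eqref{e:kstar} is the known bound \eqref{e:known}
with $\eta=b_1$.
\end{example}

The next example settles stationary averaging with infinite memory. It also
shows that the ceiling $1/\phi_n$ imposed on the relaxations in
\cite{Comb17} can be exceeded.

\begin{example}
Let $(\alpha_i)_{i\in\NN}$ be nonnegative numbers with $\alpha_0>0$ and
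$\sum_i\alpha_i=1$. Set $\mu_{n,j}=\alpha_{n-j}$ for $1\leq j\leq n$, and
$\mu_{n,0}=\sum_{i\geq n}\alpha_i$. For every $k$, the double sum in
\eqref{e:cut} equals $\sum_ii\alpha_i$. Hence $\mu$ is $1$-convergent if
and only if $\sum_ii\alpha_i<\pinf$.

Now take $\alpha_0=\alpha_1=1/2$, so that $\ox_n=(x_n+x_{n-1})/2$ for
$n\geq 1$. Then $g_{n,k}=2/3+(-1/2)^{n-k}/3$, and
$W(t)/\sum_n\gamma_nt_n^2$ is the Rayleigh quotient of the Toeplitz matrix
with symbol
\[
\tau\mapsto\frac23-\frac23\sum_{i\geq 1}\Big(-\frac12\Big)^i\cos(i\tau)
=1-\frac{1}{5+4\cos\tau}.
\]
Its maximum is $8/9$. By Corollary~\ref{c:2}, for constant $\kappa$, this
array is $\kappa$-convergent if and only if $\kappa\leq 9/8$.
\end{example}

Finally, we show that items (iv) and (viii) of \cite[Theorem~3.1]{Comb17}
cannot be added to the conclusions of Theorem~\ref{t:1} in general.

\begin{example}
\label{ex:osc}
There are a $3/4$-convergent array and an error-free orbit of
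Algorithm~\ref{algo:1} in the plane, with $\kappa=3/4$ and $S=\{0\}$, such
that $0$ is a cluster point of $(\ox_n)_{n\in\NN}$ and
$(\|x_n\|)_{n\in\NN}$ does not converge.
\end{example}
\begin{proof}
Split $\NN$ into consecutive intervals $(I_j)_{j\geq 1}$ with
$N_j=(j+1)^2$ elements. Set $\tau_j=0$ for odd $j$ and $\tau_j=1/j$ for
even $j$. For $n\in I_j$, set $w_n=(1,\tan\tau_j)\in\RR^2$, and note that
$\|w_n\|^2\leq 4/3$. By Lemma~\ref{l:green}, there is an array $\mu$ such
that $g_{n,k}=w_n^\top w_k$ for $k<n$. It is ergodic, with
$\gamma_k\equiv 1$. For $\kappa=3/4$ and every $\theta\in\zeroun$,
\[
z^2+\sum_nq_n(z,t)\geq\Big\|(z,0)+\sum_nt_nw_n\Big\|^2\geq 0.
\]
So \eqref{e:cert} holds with $\beta_n\equiv 1$, and $\mu$ is
$3/4$-convergent.

Let $\HH=\CC$, $m=1$, and $x_0=1$. For $n\in I_j$, let $T_n$ be
multiplication by $\exp(2\pi\ii/N_j)$, $\phi_n=1$, and
$\lambda_n=1/(2\|w_n\|^2)\leq 1/2$. Set
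$Z_n=(1,0)+\sum_{k<n}d_kw_k\in\CC^2$. Then $\ox_n=w_n^\top Z_n$ and, for
$n\in I_j$,
\[
Z_{n+1}=Z_n+\frac{\exp(2\pi\ii/N_j)-1}{2}P_jZ_n,\quad\text{where}\quad
P_j=\frac{w_nw_n^\top}{\|w_n\|^2}.
\]
Over $I_j$, the component in the range of $P_j$ is thus multiplied by
$-c_j$, where $c_j=\cos^{N_j}(\pi/N_j)\in\zeroun$ and
$1-c_j\leq\pi^2/(2N_j)$. The state $Y_j$ reached after $j$ intervals is
therefore real, and
\[
Y_0=(1,0),\qquad Y_j=U_j\big(\Id-(1-c_j)P_j\big)Y_{j-1},
\quad\text{where}\quad U_j=\Id-2P_j.
\]
The matrix $V_j=U_j\cdots U_1$ is orthogonal,
$\|V_j^{-1}Y_j-V_{j-1}^{-1}Y_{j-1}\|\leq 1-c_j$, and
$\|Y_j\|\geq\prod_lc_l>0$. Hence $V_j^{-1}Y_j$ converges to some $u\neq 0$.
The product of reflections $U_{2l}U_{2l-1}$ is the rotation by the angle
$2\tau_{2l}=1/l$. So $V_{2j}$ is the rotation by $\sum_{l\leq j}1/l$, and
these angles are dense modulo $2\pi$. At the first index $n$ of $I_{2j+1}$,
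$\ox_n$ is the first coordinate of $Y_{2j}=V_{2j}u+o(1)$. Every point of
$[-\|u\|,\|u\|]$ is thus a cluster point of $(\ox_n)_{n\in\NN}$, and also
of $(x_n)_{n\in\NN}$ by Theorem~\ref{t:1}\ref{t:ii}.
\end{proof}

\end{document}
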